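# A Tight Memory–Probe Trade-off for Exact Incremental BPE

Claude

*Autonomous unpublished manuscript*

## Abstract

An exact incremental tokenizer for byte-pair encoding (BPE) reports the last token of a growing text after every byte. Verma and Ying do this in $O(\log t)$ worst-case time, where $t$ is the maximum token length, by searching the history of earlier last tokens. We determine how far such a search can be improved. For every $r$ up to a constant fraction of $t$, we construct a two-letter dictionary of size polynomial in $t$ on which a tokenizer that keeps $r$ bits beside the history needs $\Omega(\log(t/r))$ probes in some update. Preprocessing is unlimited, and a probe may read a whole history entry or ask any yes/no question about the text. Thus $O(\log t)$ is optimal among tokenizers with at most $t^{1-\varepsilon}$ extra bits. For dictionaries of polynomial size, the probe bound is tight once $r$ exceeds a constant times $\log t$. For these dictionaries, $\Theta(t)$ bits are necessary in the worst case, and always sufficient, to do without the history altogether. The upper bounds count probes and retained memory, not running time.

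## 1 Introduction

A service that receives text a byte at a time cannot tokenize each addition separately, since one new byte can change earlier BPE tokens [Sennrich et al., 2016]. Jiang and Gong [2026] solve this by recording the last token of every prefix. This *history* determines the tokenization of each prefix, and each new entry is found by a search among the old ones.

Verma and Ying [2026] reduce the cost of that search from $O(\log^2 t)$ to $O(\log t)$ by weighting its branches. They also prove a lower bound for the unweighted search, and they ask whether $o(\log t)$ time per byte is possible. Beside the history, both algorithms keep only one automaton state between updates. One might hope to do better with larger dictionary tables, with hashing in place of comparisons, or with a small cache.

We show that none of these changes the order of the worst case. A text can hide $k$ numbers so that the next $k$ outputs reveal all of them, while an earlier history entry reveals only $O(1)$ bits on average. The numbers must then be either remembered or recovered a few bits at a time. In the other direction, a sparse sample of positions narrows every later search to a short list, and each sample can be encoded cheaply using a sparser one. Our contributions are:

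- two-letter dictionaries on which $r$ bits of state force $\Omega(\log(t/r))$ probes, for $r$ up to a constant fraction of $t$, even with randomization (Section 3);
- a matching probe bound for all dictionaries of polynomial size, once $r$ exceeds a constant times $\log t$ (Section 4);
- the worst-case size $2^{\Theta(t)}$ of the minimal automaton that outputs last tokens, for the same dictionaries (Corollary 1).

The lower bound does not exclude a faster word-RAM algorithm that keeps $t^{1-o(1)}$ further bits and reads them a word at a time. It shows that any $o(\log t)$ algorithm needs that much additional storage.

**Related work.** Dalirrooyfard and Ye [2026, Thm. 4.24] prove that online BPE with $m$ rules can need $\Omega(m)$ bits. Their interface emits the stable token sequence. Their bound does not carry over to last tokens, where we show that $O(t)$ bits suffice even if $m$ is a large power of $t$. Berglund et al. [2024] construct small automata that read tokens, and they raise the state complexity of transducers that read text. Cognetta and Okazaki [2025] give a transducer formulation. Nidhögg [2026, Cor. 1] uses the minimal last-token automaton to compute lookbehind. We know of no earlier determination of its size in terms of $t$. Our model is a version of the systematic data structures of Gál and Miltersen [2007], with the history as the raw data.

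## 2 Background: exact incremental BPE

**BPE and boundaries.** A dictionary consists of an alphabet and merge rules numbered $1,\dots,m$. Pass $\rho$ scans the tokens from left to right and joins adjacent $x,x'$ whenever rule $\rho$ is $(x,x')$. Dictionaries are *normalized*: every token tokenizes to itself, and every token other than a letter has exactly one rule, whose operands are made earlier. The *size* $M$ is the total length of the tokens, letters included. We assume $t\ge2$, and logarithms are binary.

Positions lie between letters, and $s[p:y]$ is the text between positions $p$ and $y$. Let $L(p)$ be the last token of the tokenization of $s[0:p]$. Let $\partial_\rho(p,y)$ be the set of token boundaries, including $p$ and $y$, after $\rho$ passes over $s[p:y]$ alone. We write $\partial_\rho(y)=\partial_\rho(0,y)$ and call the members of $\partial_m(y)$ the *final boundaries of $y$*. The following facts are proved in Appendix A.

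- **F1 Splitting.** If $p\in\partial_\rho(y)$, then $\partial_{\rho'}(y)=\partial_{\rho'}(p)\cup\partial_{\rho'}(p,y)$ for all $\rho'\le\rho$.
- **F2 One entry decides a boundary.** For $0<p<y$, the token $L(p)$ and the text $s[p:y]$ determine whether $p$ is a final boundary of $y$. If it is not, they determine the pass that removes it and the token formed across it in that pass.
- **F3 Spacing.** Any $t$ consecutive positions in $[0,y]$ include a final boundary of $y$. No pass removes two consecutive boundaries.

**Tokenizers and probes.** A *tokenizer with $r$ bits* retains an $r$-bit state between updates. On receiving a letter, it outputs the new last token, which is appended to the history. It may depend arbitrarily on the dictionary, and computation within an update is free. It pays for two kinds of *probe*:

- a *read* returns any earlier entry $L(p)$, addressed by its distance from the end;
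- a *test* answers any yes/no question about the text so far.

Tests cover comparisons against auxiliary structures of unlimited size. Over two letters, they also cover access to the entire text. The searches of Jiang and Gong and of Verma and Ying use $O(\log M)$ bits and $O(\log t)$ reads.

## 3 A lower bound over two letters

**Theorem 1 (Lower bound).** *There is a constant $C$ such that, for all integers $r\ge1$ and $t\ge Cr$, some normalized dictionary over $\{\mathtt a,\mathtt b\}$ with maximum token length $t$ and size $O(t^5)$ has the following property. Every tokenizer with $r$ bits makes at least $\frac1{40}\log(t/r)$ probes in some update. The same worst-case bound holds for randomized tokenizers that, on each text, get all outputs right with probability at least $1/2$.*

**Shape.** Fix $k,h\ge1$, and put $B=2^h$ and $N=(kh+2)B$. The text stores bits $A_{e,i}$, for $1\le e\le k$ and $0\le i<h$, in *headers* $U_0,\dots,U_N$. The header with index
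$$u(e,i)=B\big((e-1)h+i+1\big)$$
carries $A_{e,i}$. All other headers carry $0$.

Header $U_j$ is $\mathtt{bb}$ followed by a fixed-length binary code of $j$ and its bit, with $0$ written as $\mathtt{aa}$ and $1$ as $\mathtt{ab}$. All headers have the same length $\lambda=O(h+\log k)$. The text is
$$s_A=\mathtt a^k\,U_0\,\mathtt a^k\,U_1\,\mathtt a^k\cdots U_N\,\mathtt a^k .$$

For $0\le e\le k$, call $\mathtt a^{k-e}U_j\mathtt a^e$ *cell $j$ at offset $e$*. Write $[u,v)_e$ for the concatenation of cells $u,\dots,v-1$ at offset $e$. A span of at most $B$ cells contains at most one bit of $A$, so it has at most two spellings.

**Dictionary.** There are five groups of rules, in decreasing priority. Unless stated otherwise, a rule is included for every possible spelling.

1. **Header rules.** First $(\mathtt b,\mathtt b)$. Then $(w,c)$ for every header prefix $wc$ with $|w|\ge2$ and $c$ a letter, in order of increasing length.
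2. **Relay rules.** For $j=N,\dots,0$: first $(U_j\mathtt a^e,\mathtt a)$ for $e=0,\dots,k-1$, and then $(\mathtt a,\mathtt a^xU_j\mathtt a^e)$ for all $x,e\ge0$ with $x+e<k$, in order of increasing $x$.
3. **Pairing rules.** For $e=1,\dots,k$, for each *stage* $i=0,\dots,h-1$, and for increasing $u$ with $u(e,i)-2^i<u\le N-2^{i+1}$:
$$\big([u,u+2^i)_e,\ [u+2^i,u+2^{i+1})_e\big).$$
If the left operand contains header $u(e,i)$, only the spelling with bit $1$ is included.
4. **Collecting rules.** For $e=1,\dots,k$, for $i=0,\dots,h-1$, and for $0\le x<2^i$:
$$\big([N-x-2^i,N-x)_e,\ [N-x,N+1)_e\big).$$
5. **Padding rules.** First $(\mathtt{bb},\mathtt b)$, then $(\mathtt{bbb}\,\mathtt a^x,\mathtt a)$ for $x=0,\dots,t-4$.

Finally, delete every rule that fires on no string. This preserves all tokenizations and leaves a normalized dictionary (Appendix A). Groups 1–4 make tokens of length at most $B(k+\lambda)$. Group 5 supplies a token of length exactly $t$. It never fires on a prefix of $s_A$, because $\mathtt{bbb}$ does not occur there.

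**Proposition 1.** *There is a bijection $A\mapsto(\Phi_1,\dots,\Phi_k)\in\{0,\dots,B-1\}^k$ such that every nonempty prefix $s_A[0:p]$ satisfies the following.*

1. *If it ends in $U_N\mathtt a^e$ with $e\ge1$, then $L(p)=[N-\delta,N+1)_e$, where $\delta=(N-\Phi_e)\bmod B$.*
2. *If it ends in $U_j\mathtt a^e$ with $j<N$ and $e\ge1$, then $L(p)=[j+1-2^d,j+1)_e$. Here $d\le h$ is determined by $j$, $e$ and*
$$\nu=\max\{i\le h:\ \Phi_e\equiv j+1\pmod{2^i}\}.$$
3. *Otherwise, $L(p)$ is determined by $p$ and the bit of one header.*

**Why it works.** Each header takes all free letters on its right and then enough on its left to reach a total of $k$. The offset $e$ therefore travels from the end of the text to its beginning, where it selects row $e$ of $A$. Each pairing stage sends one bit of that row back to the right, as the parity at which pairs start. Header $N$ collects the unpaired tokens, so its token records all $h$ parities. Other headers collect nothing, so their entries show only how many parities matched. Appendix B gives the proof.

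For $k=e=1$ and $h=2$, the bits are in headers 4 and 8, and the four texts tokenize as follows.

| $A_{1,0}A_{1,1}$ | Tokens from cell 4 on | $\Phi_1$ |
|---|---|---|
| 00 | (4) (5–6) (7–8) (9–12) **(13–16)** | 1 |
| 01 | (4) (5–6) (7–10) (11–14) **(15–16)** | 3 |
| 10 | (4–5) (6–7) (8–9) (10–13) **(14–16)** | 2 |
| 11 | (4–5) (6–7) (8–11) (12–15) **(16)** | 0 |

*Proof of Theorem 1.* Take $k=r$ and $h=\lfloor\frac12\log(t/r)\rfloor$, and put $K=kh$. For large $C$ we have $h\ge12$, and $B(k+\lambda)=O(\sqrt{t/r}\cdot rh)$ is at most $t$. Since $N=O(t\log t)$, there are $O(N\lambda+Nk^2+Nkh+t)=O(t^3\log t)$ rules. The size is therefore $O(t^5)$.

Suppose every update makes at most $T\le h/16$ probes. Fix the random choices so that the tokenizer is correct on at least half of the $2^K$ texts $s_A$. The last $k$ updates make at most $Q=kT\le K/16$ probes, and their outputs determine $A$ by Proposition 1(1). We encode each correctly handled $A$ so that a decoder can replay these updates.

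The encoding begins with the $r$-bit state before them. It then gives one bit and one nonnegative integer per probe, padded with zeros to $Q$ probes. Unused fields are zero. The decoder keeps track of the number $\kappa_e$ of low-order bits of $\Phi_e$ that it has learned from reads, initially $0$. It knows which position each read addresses, since the layout of the text does not depend on $A$.

- For a test, the bit is the answer.
- A read of type 1 returns an output that the decoder has already replayed.
- For a read of type 3, the bit is the relevant header bit.
- For a read of type 2, the bit selects the spelling, and it remains to supply $\nu$. If $\kappa_e=h$, or if a known bit of $\Phi_e$ differs from the corresponding bit of $j+1$, the decoder already knows $\nu$. Otherwise $\nu\ge\kappa_e$, and the integer is $\nu-\kappa_e$. The decoder now knows the lowest $\min(\nu+1,h)$ bits and raises $\kappa_e$ to that value.

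Each integer is at most the accompanying increase in $\sum_e\kappa_e$. The $Q$ integers therefore sum to at most $K$, and there are at most $\binom{K+Q}{Q}$ such sequences. The binomial theorem gives $\binom{K+Q}{Q}\le16^Q(17/16)^{K+Q}$. As $r\le K/2$ and $K\ge12$, the number of encodings is at most
$$2^r\,2^Q\binom{K+Q}{Q}\le 2^r\,34^{K/16}(17/16)^K\le2^{0.91K}<2^{K-1}.$$
This is a contradiction. Hence $T>h/16\ge\frac1{40}\log(t/r)$. ∎

In particular, for fixed $\varepsilon>0$, a word-RAM algorithm that retains the history, the text and at most $t^{1-\varepsilon}$ other bits needs $\Omega(\log t)$ worst-case time per letter. This holds whatever tables it compiles from the dictionary. Component-weighted search is optimal in this class.

## 4 Cascaded summaries

**Theorem 2 (Upper bound).** *For every normalized dictionary and every power of two $n$ with $1\le n\le t$, there is a deterministic tokenizer with*
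$$O\!\left(\frac tn\log(2n)+\sqrt t\,\log^3t\,\log M\right)$$
*bits that makes no tests and at most $2\log n+1$ reads per update. For $n=1$ it makes no reads.*

We first show that a short list containing a final boundary is enough. The proof extends Jiang and Gong's centroid search from the last letter to an arbitrary one.

**Lemma 1 (Searching a list).** *Let $x<y$, and let $\Lambda\subseteq[0,x]$ contain a final boundary of $y$. Given $\Lambda$ and $s[\min\Lambda:y]$, at most $\lfloor\log|\Lambda|\rfloor$ reads locate the token of $s[0:y]$ that covers the letter $s[x:x+1]$. All reads lie in $[\min\Lambda,x]$.*

*Proof.* For each $f\in\Lambda$, run BPE on $s[f:y]$. Record the successive token occurrences that cover the letter, as intervals of positions, and mark the last one. Link each recorded occurrence other than the letter itself to its operand that covers the letter. Every token has a single rule, so this defines a tree, with at most $|\Lambda|$ marks. By F1, the covering occurrences in the run on $s[0:y]$ form a path from the root to a marked node.

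Consider a node starting at $p$. By F2, reading $L(p)$ tells us how long $p$ survives. No read is needed if $p=0$. While $p$ survives, the token starting there is the first token of the run on $s[p:y]$, by F1. If $p$ is removed, F2 gives the token that replaces it. We thus learn whether the node is on the path and, if so, which node follows it, if any.

Choose a node whose removal leaves components with at most half of the remaining marks each. One read either identifies it as the answer or identifies the component containing the answer. Stop when one mark remains. ∎

**Windows and nets.** Put $n_i=2^in$, and let $\ell=O(\log t)$ be the least index with $n_\ell>2t$. Fix a position $z\ge(\ell+1)t$. For $0\le i\le\ell$, the *window* $W_i$ consists of the $t$ positions in $(z-(i+1)t,\ z-it]$.

For $q\in W_i$, the sets $\partial_\rho(q)\cap W_i$ are nested and all contain $q$. Let $E(q)$ be the smallest of them with at least $n_i^2$ elements, if there is one. A *net* is a set $S_i\subseteq W_i$ that meets every $E(q)$. We take $S_\ell=\varnothing$, which is a net because $n_\ell^2>t$.

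**Lemma 2 (Small nets).** *For $i<\ell$, there is a net with $|S_i|\le2t/n_i$.*

*Proof.* Put the positions of $W_i$ into a set $Z$ pairwise independently, each with probability $1/n_i$. Form $S_i$ by adding every $q$ for which $E(q)$ exists and misses $Z$. This is a net, since $q\in E(q)$. The variable $|Z\cap E(q)|$ has mean at least $n_i$ and variance at most its mean. By Chebyshev's inequality, it is zero with probability at most $1/n_i$. The expected size of $S_i$ is therefore at most $2t/n_i$. ∎

For $i<\ell$, the *anchor* of $p\in W_i$ is the largest final boundary of $p$ in $W_{i+1}$. It exists by F3. By F1, the anchor and the text after it determine $L(p)$ and all the sets $\partial_\rho(p)\cap W_i$.

**Lemma 3 (Short lists).** *Let $y>\max W_i$. From a net $S_i$, the anchors of its members and $s[\min W_\ell:y]$, one can compute without probes a list of at most $2n_i^2-1$ positions in $W_i$ that contains the largest final boundary of $y$ in $W_i$.*

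*Proof.* If $S_i$ is empty, then $W_i=\partial_0(\max W_i)\cap W_i$ has fewer than $n_i^2$ elements, and we list them all.

Otherwise, apply F2 to every member of $S_i$. This gives the largest $\rho\le m$ for which some $p\in S_i$ lies in $\partial_\rho(y)$. By F1, the anchor of $p$ and the text determine $\Lambda=\partial_\rho(y)\cap W_i$. If $\rho=m$, list only $\max\Lambda$.

If $\rho<m$, list $\Lambda$, which contains every final boundary of $y$ in $W_i$. The set $G=\partial_{\rho+1}(y)\cap W_i$ is nonempty by F3 and misses $S_i$. For $q=\max G$, F1 gives $G=\partial_{\rho+1}(q)\cap W_i$. Hence $|G|<n_i^2$, since otherwise $G$ would contain $E(q)$ and meet the net. By F3, $|\Lambda|\le2|G|+1\le2n_i^2-1$. ∎

**The summary.** Writing out an anchor would take $\log t$ bits. However, the anchor of $p\in S_i$ is on the list that Lemma 3 computes from level $i+1$ with $y=p$. Its index in that list takes only $O(\log(2n_i))$ bits.

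The *summary at $z$* stores, for $i=\ell-1,\dots,0$, the net $S_i$ and these indices. Coding the gaps of $S_i$ with a self-delimiting binary code takes $O((t/n_i)\log(2n_i))$ bits, by concavity of the logarithm. The total is
$$\sum_{i<\ell}O\!\left(\frac{t}{2^in}\log(2^{i+1}n)\right)=O\!\left(\frac tn\log(2n)\right).$$
Given the text, the levels can be decoded in this order.

**Lemma 4 (Building a summary).** *Given $s[\min W_\ell:z]$, a deterministic process builds a summary at $z$ with $O(t\log^3t)$ reads, all within the windows. Between reads it retains only an initial part of the summary and $O(\log^2t)$ other bits.*

The proof is in Appendix C.

*Proof of Theorem 2.* Choose $P=\Theta(t\log^3t)$ that is at least $(\ell+1)t$ and at least the number of reads in Lemma 4. Suppose first that the current length $y$ is at least $3P$ and that the last $3P$ letters are available. Let $z$ be the largest multiple of $P$ with $z\le y$. The *main state* consists of:

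- $y\bmod P$;
- the finished summary at $z-P$;
- the process building the summary at $z$, paused after $y-z$ reads unless it has finished.

When a letter arrives, decode the finished summary and apply Lemma 3 at level $0$ to the new text. Lemma 1 then finds the last token with at most $\lfloor\log(2n^2-1)\rfloor=2\log n$ reads. Advance the building process by one read. At the next multiple of $P$, its summary is complete and replaces the older one. All text used lies among the last $3P$ letters and the new letter.

If $n=1$, the list has one member, so the search makes no reads. Moreover, the building process asks only for entries $L(p)$ with $p>z-P$. The finished summary supplies those in the same way, so no reads remain.

Appendix C removes the two assumptions using $O(\sqrt t\log^3t\log M)$ further bits and no further probes. ∎

**Corollary 1 (Trade-off).** *Fix $c\ge6$, and consider normalized dictionaries with maximum token length $t$ and size at most $t^c$, either over two letters or over arbitrary alphabets. There is a constant $C$ such that the optimal worst-case number of probes with $r$ bits is*
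$$\Theta(\log(t/r))\quad\text{for }C\log t\le r\le t/C,\qquad\text{and}\qquad 0\quad\text{for }r\ge Ct.$$
*Over these dictionaries, the largest minimal Moore machine that outputs the last token has $2^{\Theta(t)}$ states.*

*Proof.* Theorem 1 gives the lower bound. For $C\log t\le r\le t^{2/3}$, the centroid search of Jiang and Gong uses $O(\log t)=O(\log(t/r))$ reads. For $t^{2/3}<r\le t/C$, apply Theorem 2 with $(t/r)^2\le n<2(t/r)^2$. It uses at most $r$ bits if $C$ is large. For $r\ge Ct$, take $n=1$.

A Moore machine with at most $2^r$ states is a tokenizer with $r$ bits and no probes. Conversely, such a tokenizer gives a Moore machine with at most $2^r(M+1)$ states, by including the latest output in the state. ∎

**What is new.** Parity propagation is a familiar feature of BPE [Berglund and van der Merwe, 2023], and our headers adapt the codewords of Verma and Ying. The lower bound adds the relay, which lets successive letters select different rows of data while earlier entries reveal little about any row. Lemma 2 is the standard alteration argument for dominating sets [Alon and Spencer, 2016], and the chain of samples is modelled on fractional cascading [Chazelle and Guibas, 1986]. The point specific to BPE is Lemma 3: hitting just $t$ sets controls every pass of every possible continuation. This is why, for dictionaries of polynomial size, $O(t)$ bits can replace the $t$ history entries that centroid search may consult.

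## 5 Conclusion

The $O(\log t)$ bound of component-weighted search is optimal, already over two letters, among algorithms that keep at most $t^{1-\varepsilon}$ bits beside the history and the text. For dictionaries of polynomial size, the probe cost falls as $\Theta(\log(t/r))$ over the range in Corollary 1 and reaches zero at $r=\Theta(t)$. We have not shown that these upper bounds can be met in running time. Nor have we proved a time lower bound for unrestricted word-RAM algorithms.

## A The inherited framework

F1 is the pass-by-pass form of prefix consistency [Berglund and van der Merwe, 2023; Jiang and Gong, 2026, Lemma 3.1]. F2 is the idea behind Jiang and Gong's Prefix Last-Token Condition. We include proofs for completeness.

**F1: splitting.** The cases $p=0$ and $p=y$ are trivial. Otherwise, suppose that $p$ survives $\rho-1$ passes and that the identity holds so far. Let rule $\rho$ be $(x,x')$. Its scan treats the tokens before $p$ as it would treat them alone, until it reaches the last one. It removes $p$ exactly when that token is $x$, has not just been merged to the left, and is followed by $x'$. Since $xx'\ne x$, this is equivalent to:

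$(*)$ the run on $s[0:p]$ ends in $x$ after pass $\rho$, and the run on $s[p:y]$ begins with $x'$ before pass $\rho$.

If $(*)$ fails, the scan resumes at $p$ and treats the right part as it would alone. Induction proves F1. This argument covers $x=x'$ and does not need normalization.

**F2: one entry decides a boundary.** Whenever the last token of the run on $s[0:p]$ changes, the old one is the right operand of the new one. Each token has a unique rule, so following right operands from $L(p)$ recovers the last token after every pass. We can then evaluate $(*)$ for each $\rho$. The first pass at which it holds removes $p$ and forms $xx'$. If there is none, $p$ is final.

**F3: spacing.** Consecutive final boundaries are at distance at most $t$. Removing two consecutive boundaries in one pass would use the token between them in two merges.

**Normalization.** Take any rule list and delete the rules that fire on no string. No run changes. Suppose a remaining rule forms $v$ somewhere. Both ends of that occurrence survive its pass. Applying F1 at both ends shows that the same rule turns the string $v$ alone into one token. So $v$ tokenizes to itself, and this rule is the only remaining one that produces it. Its operands are letters or were formed by earlier rules that fired. The resulting dictionary is normalized.

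## B The constructed family

We prove Proposition 1 by following the rule groups on a prefix of $s_A$.

**Headers.** The string $\mathtt{bb}$ occurs only at the start of a header. Group 1 extends each such token one letter at a time and stops at the end of the header, since all headers have equal length. The separating letters remain single tokens.

If the prefix ends inside a header, its last token is that partial header, to which no later rule applies. If it ends in the initial $\mathtt a^k$, its last token is $\mathtt a$. Both cases satisfy part 3. From now on, the prefix ends in $U_j\mathtt a^e$ with $0\le e\le k$.

**Relay.** Rules for headers beyond $j$ do not apply. Header $j$ absorbs the $e$ letters on its right and then $k-e$ on its left. This leaves $e$ single letters on the right of header $j-1$. By downward induction, group 2 produces cells $0,\dots,j$ at offset $e$, preceded by $e$ single letters.

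A span at offset $e$ begins with exactly $k-e$ copies of $\mathtt a$, so later rules for other offsets cannot apply. There are no later rules for $e=0$, which completes part 3. Assume now that $e\ge1$.

**Phases.** Put $g_0=0$ and $g_{i+1}=u(e,i)-2^i+1$. These numbers increase with $i$ and do not depend on $A$. Let $\varphi_0=0$. Given $\varphi_i$, let $v_i$ be the unique integer in $[g_{i+1},u(e,i)]$ congruent to $\varphi_i$ modulo $2^i$, and set
$$\varphi_{i+1}=\big(v_i+(1-A_{e,i})2^i\big)\bmod2^{i+1}.$$
The two values of $A_{e,i}$ give the two residues modulo $2^{i+1}$ that extend $\varphi_i$. Thus $\Phi_e=\varphi_h$ is a bijective function of row $e$, and $\varphi_i=\Phi_e\bmod2^i$.

**Lemma 5 (Pairing).** *Let $J=\min(j+1,N)$. After the first $i$ stages at offset $e$, the tokens of $2^i$ cells among cells $0,\dots,J-1$ are exactly the spans $[u,u+2^i)_e$ with*
$$g_i\le u\le J-2^i,\qquad u\equiv\varphi_i\pmod{2^i}.$$

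*Proof.* The relay establishes the case $i=0$. Stage $i$ acts only on tokens of $2^i$ cells that start at or after $g_{i+1}$. By induction, these start at $v_i,v_i+2^i,v_i+2\cdot2^i,\dots$, as far as they fit. The first contains header $u(e,i)$, so its rule for merging to the right is present exactly when $A_{e,i}=1$. All later adjacent pairs have rules, ordered from left to right. Pairing therefore starts at $v_i+(1-A_{e,i})2^i$ and continues as far as whole pairs fit. These pairs are the stated spans for $i+1$. Earlier stages make no token of that length. ∎

**Earlier entries.** If $j<N$, no collecting rule applies. By Lemma 5, the last token has $2^d$ cells, where $d$ is the largest $i\le h$ satisfying $j+1-2^i\ge g_i$ and $j+1\equiv\Phi_e\pmod{2^i}$. The first condition does not involve $A$, and the second says $i\le\nu$. This proves part 2.

**The forced updates.** Let $j=N$. Put $\delta=(N-\Phi_e)\bmod B$ and $\delta_i=\delta\bmod2^i$. We have $N-\delta_i-2^i>khB\ge g_i$. By Lemma 5, after $i$ stages the last token of $2^i$ cells before cell $N$ ends at index $N-\delta_i$. Stage $i$ leaves this token unpaired exactly when bit $i$ of $\delta$ is $1$. After all stages, cell $N$ is therefore preceded, from right to left, by one token of $2^i$ cells for each such bit in increasing order, and then by a token of $B$ cells.

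Suppose the last token is $[N-\delta_i,N+1)_e$ before the collecting rules with index $i$, as it is for $i=0$. Only the rule with $x=\delta_i$ can apply, and it does so exactly when bit $i$ is $1$. If it fires, the result is too long to be the right operand of another rule with that index. In either case the last token becomes $[N-\delta_{i+1},N+1)_e$. Induction proves part 1. ∎

## C Summaries: details

**Proof of Lemma 4.** Build the levels in the order $\ell-1,\dots,0$. A *sweep* of $W_i$ visits each $q\in W_i$ and applies Lemma 1 with $y=q$, $\Lambda=W_{i+1}$ and $x=\max W_{i+1}$. The token found starts at the anchor of $q$, which determines $E(q)$. A sweep takes at most $t\log t$ reads. A search in progress is described by its at most $\log t$ component choices, which take $O(\log^2t)$ bits.

We derandomize Lemma 2 by conditional expectations over a pairwise independent family, as in Luby [1993]. Take a binary field whose order lies in $[2t,4t)$, and identify the offsets in $W_i$ with distinct field elements. For a seed $(\alpha,\beta)$, let $Z$ contain those $p$ for which the first $\log n_i$ bits of $\alpha p+\beta$ vanish. Under a uniform seed, these events are pairwise independent and have probability $1/n_i$.

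Whether $q\in S_i$ depends only on the seed, $q$ and $E(q)$. Given a seed prefix, one sweep can therefore total $|S_i|$ over all seeds extending it by $0$, and over all seeds extending it by $1$. The two counters have $O(\log t)$ bits. Choose the next bit with the smaller total, breaking ties by $0$. After $O(\log t)$ sweeps, the seed is fixed and $|S_i|\le2t/n_i$. A last sweep writes the net and the anchor indices. There are $O(\log t)$ levels, giving $O(t\log^3t)$ reads. ∎

**Storing the text.** We now finish Theorem 2. Let $\Delta=\lceil\sqrt t\rceil$. Call a position $x$ *shallow* if no suffix of $s[0:x]$ of length at least $\Delta$ is a prefix of a token. Position $0$ is shallow. The tokenizer detects shallow positions by keeping the longest suffix that is a token prefix, which is the usual Aho–Corasick state. It also keeps $y\bmod P$, the last $\Delta$ letters and the last $\Delta$ outputs.

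Let $x$ be the latest shallow position. A token prefix of length at least $\Delta$ ends at every position in $(x,y]$. Parsing backwards covers $s[\max(x,y-3P):y]$ by at most $3P/\Delta+1$ token prefixes. There are at most $M$ token prefixes in the dictionary. The tokenizer can therefore store this text and its length in
$$O\big((P/\Delta)\log M\big)=O\big(\sqrt t\,\log^3t\,\log M\big)$$
bits, re-encoding it after every update. It operates in two modes.

*If $y-x<3P$*, it also retains the $\Delta$ letters and $\Delta$ history entries ending at $x$, or all of them if $x<\Delta$. These were available when $x$ arrived. For any $y'>x$, the token of $s[0:y']$ covering $s[x:x+1]$ starts in $(x-\Delta,x]$, because $x$ is shallow. So that interval contains a final boundary of $y'$. The retained entries identify one by F2, and F1 then gives $L(y')$. Every entry after $x$, including the new output, is thus computable without probes.

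*If $y-x\ge3P$*, the last $3P$ letters are available, and the tokenizer runs the procedure of Section 4. By Lemma 4, its main state is a function of $y\bmod P$, the last $3P$ letters and the last $3P$ history entries. When $y-x$ first reaches $3P$, the first mode can compute all of these. It can therefore initialize the main state without probes.

Whenever a new shallow position arrives, the tokenizer computes its output in the current mode and then restarts the first mode there. The text begins in the first mode, with $x=0$. This completes the proof of Theorem 2. ∎
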